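# How Many Switches Does Policy Gradient Adaptive Control Survive?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study policy gradient adaptive control (PGAC) of a noise-free linear switched system with $n$ states and $m$ inputs. The model is fitted by least squares to the last $L\ge n+m$ samples, and the input carries i.i.d. probing noise, for example Gaussian or uniform. We ask how long the method stays feasible and stabilizing. Suppose that the system starts at rest with a stabilizing gain, that its modes lie in a compact set of controllable systems, and that the stepsize and the parameter jumps $\Delta_t$ are small. We prove that the probability of surviving until time $T$ lies between $e^{-c_1V_T}$ and $e^{-c_2V_T}$, where $V_T=\sum_{t<T}\|\Delta_t\|^{L-n-m+1}$. The constants do not depend on the dwell time. Hence PGAC survives forever with positive probability if and only if $V_\infty<\infty$. The upper bound holds for every update rule that needs a gain stabilizing the fitted model. These results correct a recent stability guarantee for PGAC.

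## I. Introduction

The linear quadratic regulator (LQR) is the usual test case for methods that learn controllers from data. Gradient descent on its cost converges to the optimal gain [1]. Policy gradient adaptive control (PGAC) [2] turns this fact into an online method by taking one gradient step per sample, with the gradient computed from closed-loop data. For time-invariant systems, PGAC and its recent variants are stable if the signal-to-noise ratio of the data stays above a threshold at all times [2], [3].

When the dynamics change, old data must be discounted. Existing approaches solve a semidefinite program on a sliding window with designed excitation [4], chase sets of consistent models [5], or combine certainty equivalence with a recursive estimator [6]. Laurent, Zhao, Eising, and Dörfler [7] proposed a simpler scheme: PGAC with ordinary least squares on a sliding window of length $L$, excited by random probing noise. They state that it is feasible and stable whenever the data have full rank, the jumps are small, and the dwell time is long enough.

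However, a window that contains two modes produces a matrix-weighted average of them, and such averages can lie far from both [8]. The fitted model can even be unstabilizable, so the guarantee in [7] does not hold as stated. Loss of stabilizability and worst-case parameter bursts are classical concerns in adaptive control [9, Ch. 12], [10]. Under random probing they are rare events, which raises a quantitative question: how many switches does the method survive?

In this paper, we answer this question for noise-free controllable systems with small jumps $\Delta_t$ and a small stepsize. The negative logarithm of the survival probability is comparable to
$$\sum_t\|\Delta_t\|^{q},\qquad q:=L-n-m+1,$$
whatever the directions and times of the jumps. With jumps of size $\delta$, the method therefore survives on the order of $\delta^{-q}$ switches. A longer dwell time does not improve this order. Neither does any other update rule that requires a gain stabilizing the fitted model.

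The exponent $q$ is known from the condition number of matrices with independent Gaussian entries [11], and the principle that such exponents are codimensions is developed in [12]. For data from dynamical systems, the bounds in [13], [14] control the smallest singular value with high probability once the trajectory is long. We need the exact exponent for every $L\ge n+m$, under adaptive feedback and changing dynamics. Our main step is a matching lower bound: every small nonconstant pattern of variation can make the window look like data from an unstabilizable system. To our knowledge, this bound and the resulting lifetime law are new.

Section II recalls the algorithm. Section III states the results, Section IV gives examples, and Section V concludes. The Appendix contains the proofs.

## II. Preliminaries

### A. Policy gradient methods for the linear quadratic regulator

We identify a system $(A,B)$ with $\Theta=[B,A]\in\mathbb R^{n\times d}$, where $d=n+m$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\rho$ for the spectral radius, and $\underline\sigma$ for the smallest singular value. Fix $Q,R\succ0$. If $K$ stabilizes $\Theta$, that is, $\rho(A+BK)<1$, its cost is
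$$C_\Theta(K)=\operatorname{Tr}\big((Q+K^\top RK)\Sigma\big),\qquad \Sigma=I+(A+BK)\Sigma(A+BK)^\top .$$
The cost is smooth in $(\Theta,K)$ on this open set, and infinite outside it. Let $C^*_\Theta$ be its minimum over $K$, and let $\nabla$ denote the gradient in $K$. The gradient dominance inequality of [1], combined with $\|\Sigma\|\le C_\Theta(K)/\underline\sigma(Q)$ at the optimal gain, gives for every stabilizing $K$
$$C_\Theta(K)-C_\Theta^*\le \frac{C_\Theta^*}{\underline\sigma(Q)\,\underline\sigma(R)}\,\|\nabla C_\Theta(K)\|_F^2. \tag{1}$$
The optimal cost is bounded near any stabilizable system, since one gain stabilizes all nearby systems.

### B. Policy gradient adaptive control with sliding window data

Consider the system
$$x_{t+1}=A_tx_t+B_tu_t,\qquad u_t=K_tx_t+e_t,\qquad x_0=0, \tag{2}$$
where $\Theta_t=[B_t,A_t]$ is unknown and $e_t$ is the probing noise. A *switch* is a time at which $\Delta_t:=\Theta_t-\Theta_{t-1}\ne0$. Let $z_t=(u_t,x_t)\in\mathbb R^d$. The window data and the least-squares estimate are
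$$D_t=[z_{t-L},\dots,z_{t-1}],\qquad X_t^+=[x_{t-L+1},\dots,x_t],\qquad \hat\Theta_t=X_t^+D_t^\dagger ,$$
where $L\ge d$. The first $h:=L+n$ samples serve as offline data for the following method of [7].

**Algorithm 1 (PGAC with sliding window data).** Set $K_t=K_0$ for $t<h$. For $t\ge h$, compute $\hat\Theta_t$ and set
$$K_t=K_{t-1}-\eta\,\nabla C_{\hat\Theta_t}(K_{t-1}).$$

The update is *feasible* if $K_{t-1}$ stabilizes $\hat\Theta_t$. Otherwise the gradient does not exist.

## III. The lifetime of policy gradient adaptive control

### A. Problem formulation

**Assumption 1.** The sequence $\Theta_t$ is deterministic and lies in a compact set $\mathcal M$ of controllable systems. There is no switch before time $h$, and $K_0$ stabilizes $\Theta_0$.

We assume no dwell time, so the system may change at every step.

**Assumption 2.** The $e_t$ are i.i.d. with a density $f_e$. For some $c_0>0$, we have $f_e(e)\le c_0^{-1}\exp(-c_0\|e\|)$ for all $e$, and $f_e(e)\ge c_0$ for $\|e\|\le c_0$.

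This covers nondegenerate Gaussian noise and uniform noise on a centered ball or box. We write $\mathcal F_t=\sigma(e_0,\dots,e_{t-1})$, and call the gains *causal* if each $K_t$ is $\mathcal F_t$-measurable.

**Definition 1 (Lifetime).** Let $\kappa\ge1$, $0<\beta<1$, and $F_j=A_j+B_jK_j$. The gains $K_0,\dots,K_t$ are *$(\kappa,\beta)$-stable* if
$$\|K_j\|\le\kappa,\qquad \rho(F_j)\le\beta,\qquad \|F_j\cdots F_i\|\le\kappa\beta^{j-i+1}\qquad(0\le i\le j\le t).$$
The *lifetime* $\tau=\tau_{\kappa,\beta}$ is the first time $t$ at which the update is infeasible or $K_0,\dots,K_t$ are not $(\kappa,\beta)$-stable. The method *survives forever* if $\tau_{\kappa,\beta}=\infty$ for some $(\kappa,\beta)$.

The $(\kappa,\alpha)$-sequential strong stability used in [7], [15] implies $(\kappa,1-\alpha/2)$-stability. For $t\le\tau$, the state satisfies
$$\|x_t\|\le\kappa bY_t,\qquad Y_t:=\sum_{j<t}\beta^{t-1-j}\|e_j\|,\qquad b:=\max_{\mathcal M}\|B\|. \tag{3}$$

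The lifetime can be finite even when the data have full rank and the jump is arbitrarily small.

**Example 1.** Let $n=m=1$ and $A_t=0$, and let $B_t$ switch from $1$ to $1+\delta$ with $\delta>0$. Suppose that the inputs produce $x_{j+1}=2x_j\ne0$ throughout a window containing both modes. The columns of $D_t$ are multiples of $(2,1)$ and $(2/(1+\delta),1)$, so $D_t$ has full row rank. Since $X_t^+=[0,2]D_t$, the estimate is $\hat B_t=0$, $\hat A_t=2$. No gain stabilizes it.

This contradicts [7, Lemma 2], which bounds the identification error by the size of the jump. The proof there uses $SMS\preceq M$ for a Gram matrix $M$ and a coordinate projection $S$, and this inequality is false in general.

### B. Identification error

Define the variation within one window and the accumulated variation by
$$\omega_t=\sum_{j=t-L+1}^{t-1}\|\Delta_j\|,\qquad V_T=\sum_{t=1}^{T-1}\|\Delta_t\|^q .$$
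Since $\omega_t\ge\|\Delta_{t-1}\|$, and by Hölder's inequality,
$$V_T\le\sum_{t=h}^T\omega_t^q\le L^qV_T. \tag{4}$$

In the next two lemmas, Assumptions 1 and 2 hold, $t\ge h$, and the gains are any causal sequence bounded by $\kappa$. We also require $\sup_t\|\Delta_t\|\le\delta_1$, where $\delta_1>0$ is fixed in the Appendix and depends only on $(\mathcal M,L)$. The constants $M,c,r>0$ depend only on $(\mathcal M,L,f_e,\kappa)$.

**Lemma 1.** If $D_t$ has full row rank, then $\|\hat\Theta_t-\Theta_{t-1}\|\le\omega_t\|D_t\|/\underline\sigma(D_t)$. Moreover, for all $\epsilon\ge0$,
$$\mathbb P\big(\underline\sigma(D_t)\le\epsilon\|D_t\|\ \big|\ \mathcal F_{t-h}\big)\le M(1+\|x_{t-h}\|)^{mh}\,\epsilon^q .$$

Thus the data have full rank almost surely, and an error of fixed size has probability of order at most $\omega_t^q$. The next lemma shows that this order is attained by errors that no bounded gain can tolerate. Define the open set
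$$\mathcal U_\kappa=\{[B,A]:\ \rho(A+BK)>1\text{ whenever }\|K\|\le\kappa\}.$$

**Lemma 2.** On the event $\{\|x_{t-h}\|\le r\}$,
$$\mathbb P\big(\hat\Theta_t\in\mathcal U_\kappa\ \big|\ \mathcal F_{t-h}\big)\ge c\,\omega_t^q .$$

### C. Closed-loop analysis

In the following theorem, the constants may depend on $(\mathcal M,L,Q,R,f_e)$ and on an upper bound for the initial cost $C_{\Theta_0}(K_0)$. They do not depend on $T$ or otherwise on the sequence of modes.

**Theorem 1 (Lifetime of PGAC).** Let Assumptions 1 and 2 hold. There are constants $\eta_0>0$, $\kappa_0\ge1$, and $\beta_0\in(0,1)$, and for each $\eta\in(0,\eta_0]$ there are $\delta_0,c_1>0$, with the following property. If $\sup_t\|\Delta_t\|\le\delta_0$, $\kappa\ge\kappa_0$, and $\beta_0\le\beta<1$, then Algorithm 1 satisfies
$$e^{-c_1V_T}\ \le\ \mathbb P(\tau_{\kappa,\beta}>T)\ \le\ e^{-c_2V_T}\qquad\text{for all }T,$$
where $c_2=c_2(\kappa,\beta)>0$.

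The upper bound does not depend on the use of gradients. Call a causal update rule *model-based* if its update at time $t\ge h$ is feasible only when $K_{t-1}$ or $K_t$ stabilizes $\hat\Theta_t$. This includes any positive number of gradient, natural gradient, or policy iteration steps on $\hat\Theta_t$, with any stepsizes. It also includes solving the Riccati equation of $\hat\Theta_t$.

**Theorem 2 (All model-based rules).** Let Assumptions 1 and 2 hold, and let $\sup_t\|\Delta_t\|\le\delta_1$. For every $(\kappa,\beta)$ there is $c_2>0$, depending only on $(\mathcal M,L,f_e,\kappa,\beta)$, such that every model-based rule satisfies $\mathbb P(\tau_{\kappa,\beta}>T)\le e^{-c_2V_T}$ for all $T$.

One small gradient step per sample therefore attains the best order of lifetime in this class. Since $\delta_0$ and $\delta_1$ do not depend on $(\kappa,\beta)$, we also obtain an exact criterion for infinitely many switches.

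**Corollary 1 (Infinite switches).** Under the conditions of Theorem 1:

1. Algorithm 1 survives forever with positive probability if and only if $\sum_t\|\Delta_t\|^{L-n-m+1}<\infty$.
2. Suppose that there are infinitely many switches $T_1<T_2<\cdots$, each of norm $\delta$. The number $N=\#\{i:\tau>T_i+1\}$ of switches survived satisfies
$$\frac1{e^{c_1\delta^q}-1}\le\mathbb E N\le\frac1{e^{c_2\delta^q}-1}.$$

An obvious repair is to keep the old gain whenever the gradient does not exist. The lifetime of this variant ends only when $(\kappa,\beta)$-stability is lost. It obeys the lower bound of Theorem 1, because it agrees with Algorithm 1 until the first infeasible update. However, it does not improve the exponent: a feasible step on a barely stabilized estimate can be arbitrarily large.

**Theorem 3 (Skipping infeasible updates).** Let Assumptions 1 and 2 hold, and let the switches be at least $2L+n$ steps apart. For every $\eta>0$ and $(\kappa,\beta)$, there are $\delta_2,c_3>0$, independent of the sequence of modes, such that this variant satisfies $\mathbb P(\tau_{\kappa,\beta}>T)\le e^{-c_3V_T}$ for all $T$ whenever $\sup_t\|\Delta_t\|\le\delta_2$.

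We close the section with the scope of these results.

**Deterministic guarantees.** Lemmas 1 and 7 show that, for a small stepsize and small jumps, Algorithm 1 survives forever on every trajectory where $\omega_t\|D_t\|/\underline\sigma(D_t)$ stays below a fixed constant. Feasibility and stability are thus recovered if the rank condition of [7] is replaced by this conditioning bound. When $V_\infty=\infty$, i.i.d. probing violates the bound almost surely.

**Other safeguards.** Our upper bounds concern ordinary least squares with additive i.i.d. probing. They do not cover projected or regularized estimates, designed excitation, or skipping combined with gradient clipping. They do not conflict with [4]–[6].

**Meaning of failure.** A finite lifetime means that feasibility or the stability bounds of Definition 1 are lost. We do not claim that the state then diverges.

**Constants.** The constants come from compactness arguments, and we do not track their dependence on $L$. The results describe a fixed window and small jumps.

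## IV. Examples

### A. An explicit scalar computation

Take the system of Example 1 with $L=2$, standard Gaussian probing, and $K_0=0$. This gain is optimal for both modes, so it does not change before the switch. Shift time so that the switch occurs at $t=1$. The first mixed window has columns $(e_0,e_{-1})$ and $(e_1,e_0)$, with successor states $e_0$ and $(1+\delta)e_1$. Solving for the model gives
$$\hat A=\frac{\delta\,e_0e_1}{e_0^2-e_{-1}e_1}.$$
The update is infeasible exactly when $|\hat A|\ge1$, that is, when $|e_{-1}-e_0^2/e_1|\le\delta|e_0|$. Let $\varphi$ be the standard normal density. By dominated convergence, this event has probability
$$2\delta\,\mathbb E\big[|e_0|\,\varphi(e_0^2/e_1)\big]+o(\delta).$$
This agrees with $q=1$. It also shows that the feasibility claim of [7, Theorem 1] fails with positive probability for every $\delta>0$.

### B. Slow drift and rough variation

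Suppose that the system makes $N$ jumps of size $N^{-a}$ within $\mathcal M$, where $a>0$. Then $V_\infty=N^{1-aq}$. As $N\to\infty$, the probability of surviving all jumps tends to one if $aq>1$ and to zero if $aq<1$. It stays away from both values if $aq=1$.

The case $a=1$ describes a path of fixed length traversed ever more slowly. With the shortest window $L=n+m$, slowing down does not make the failure probability vanish. With one more sample, the failure probability is of order $1/N$. The case $a=1/2$ is the scaling of a random walk, and survival with probability tending to one requires exactly $L\ge n+m+2$.

## V. Conclusions

For small jumps and a small stepsize, we have determined the logarithm of the survival probability of sliding-window PGAC up to constant factors. It is governed by the sum of the $(L-n-m+1)$-th powers of the jumps. Each additional sample in the window raises this exponent by one, while a longer dwell time and additional gradient steps leave it unchanged.

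It remains open to make the constants explicit in $L$ and to treat process noise.

## Appendix: Proofs

The letters $c$ and $M$ denote positive constants whose values may change between lines.

### A. Proof of Lemma 1 (Conditioning of the data)

Fix $t\ge h$, and put
$$s=t-h,\qquad U=(u_s,\dots,u_{t-1})\in\mathbb R^{mh},\qquad \zeta=(x_{t-L},u_{t-L},\dots,u_{t-1}).$$
By successive conditioning, the density of $U$ given $\mathcal F_s$ is
$$f(U)=\prod_{j=s}^{t-1}f_e(u_j-K_jx_j). \tag{5}$$
The states, $\zeta$, and $D_t$ are linear functions of $(x_s,U)$. Their coefficients are bounded and depend only on the modes. The gains enter only through (5).

**Lemma 3.** If $\delta_1=\delta_1(\mathcal M,L)$ is small enough, the linear parts of $U\mapsto\zeta$ and of $U\mapsto D_t^\top v$, for $\|v\|=1$, are onto. Their smallest singular values are at least $c(\mathcal M,L)$.

*Proof.* First let the system be constant. The first map is onto by controllability, because $n$ inputs precede the window. For the second, write $v=(v_u,v_x)$. Up to a term in $x_s$,
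$$v^\top z_j=\sum_{k=0}^{j-s}g_k^\top u_{j-k},\qquad g_0=v_u,\qquad g_k^\top=v_x^\top A^{k-1}B\quad(k\ge1).$$
By controllability, there is a first nonzero $g_k$, and $k\le n$. Take $u_{j-k}=\alpha_jg_k$ for $t-L\le j<t$, and set the other inputs to zero. The linear map from $(\alpha_j)$ to $D_t^\top v$ is triangular with nonzero diagonal, hence onto.

Compactness of $\mathcal M$ and of the unit sphere gives a uniform lower bound on the singular values. By uniform continuity, such a bound persists for small jumps. ∎

*Proof of Lemma 1.* Let $S_j$ be the diagonal projection that keeps the columns $z_i$ with $i<j$. If $D_t$ has full row rank, then
$$\hat\Theta_t-\Theta_{t-1}=-\sum_{j=t-L+1}^{t-1}\Delta_jD_tS_jD_t^\dagger ,$$
which proves the first claim.

For the second claim, it suffices to treat $0<\epsilon\le1$. Let $\varrho\ge\|x_s\|$ and $\|U\|\le\varrho$, so that $\|D_t\|\le M\varrho$. Take an $\epsilon$-net of the unit sphere of $\mathbb R^d$ with at most $M\epsilon^{1-d}$ points. If $\underline\sigma(D_t)\le\epsilon\|D_t\|$, some net point satisfies
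$$\|D_t^\top v\|\le2\epsilon\|D_t\|\le M\epsilon\varrho .$$
By Lemma 3, for fixed $v$ these inputs $U$ have volume at most $M(\epsilon\varrho)^L\varrho^{mh-L}$. Summing over the net gives
$$\operatorname{vol}\{\|U\|\le\varrho:\ \underline\sigma(D_t)\le\epsilon\|D_t\|\}\le M\varrho^{mh}\epsilon^q. \tag{6}$$

Where $k-1\le\|(e_s,\dots,e_{t-1})\|<k$, boundedness of the gains gives $\|U\|\le M(k+\|x_s\|)$, and Assumption 2 gives $f(U)\le Me^{-c_0k}$. By (6), the conditional probability is at most
$$M\epsilon^q\sum_{k\ge1}e^{-c_0k}(k+\|x_s\|)^{mh}\le M\epsilon^q(1+\|x_s\|)^{mh}.\qquad∎$$

### B. A trajectory that imitates an uncontrollable mode

**Lemma 4.** Let $\Theta=[B,A]$ be controllable, and let $E_0,\dots,E_{L-1}\in\mathbb R^{n\times d}$ be not all equal. There exist a trajectory $z_0,\dots,z_{L-1}$ of $\Theta$, a gain $G$, a real number $\lambda>1$, and $y\in\mathbb R^n$ such that, with
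$$D=[z_0,\dots,z_{L-1}],\qquad W=[E_0z_0,\dots,E_{L-1}z_{L-1}],\qquad v^\top=y^\top[B,A-\lambda I],$$
the following hold:

- (a) All eigenvalues of $A+BG$ are real and exceed $1$, $y^\top(A+BG)=\lambda y^\top$, and $B^\top y\ne0$.
- (b) The matrix $D$ has rank $d-1$, and $v^\top D=0$.
- (c) There is $w\in\ker D$ with $y^\top Ww\ne0$.

*Proof.* For $\mu>\|A\|$, let
$$\mathcal N(\mu)=\ker[B,A-\mu I]=\{(u,(\mu I-A)^{-1}Bu):u\in\mathbb R^m\}.$$
If $p\in\mathcal N(\mu)$, then $j\mapsto\mu^jp$ is a trajectory. As $\mu$ ranges over any open interval, these spaces span $\mathbb R^d$. Indeed, a vector $(v_u,v_x)$ orthogonal to all of them satisfies $v_u^\top+v_x^\top(\mu I-A)^{-1}B\equiv0$, and so vanishes by controllability.

Pick $k$ with $E_{k+1}\ne E_k$. By the spanning property, there are $\lambda_1>1+\|A\|$ and $p_1\in\mathcal N(\lambda_1)$ with $(E_{k+1}-E_k)p_1\ne0$. Since $B\ne0$, we may perturb $p_1$ within $\mathcal N(\lambda_1)$ so that its state part $\chi_1$ is also nonzero.

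For a polynomial $g(\mu)=\sum_{j=0}^{L-2}g_j\mu^j$, let $w\in\mathbb R^L$ be the coefficient vector of $(\mu-\lambda_1)g(\mu)$. Then
$$\xi:=\sum_{j=0}^{L-1}w_j\lambda_1^jE_jp_1=\sum_{j=0}^{L-2}g_j\lambda_1^{j+1}(E_{j+1}-E_j)p_1$$
is a nonzero linear function of $g$. The polynomials of degree $L-2$ with distinct real roots $\lambda_2,\dots,\lambda_{L-1}>\lambda_1$ form a nonempty open set (the nonzero constants if $L=2$). Choose one with $\xi\ne0$.

Using the spanning property, move $\lambda_2,\dots,\lambda_n$ slightly, one at a time, and choose $p_i\in\mathcal N(\lambda_i)$ so that the state parts $\chi_1,\dots,\chi_n$ form a basis. Small moves keep the roots distinct and keep $\xi\ne0$.

Define $G$ by $p_i=(G\chi_i,\chi_i)$ for $i\le n$. Then $A+BG$ has eigenvalues $\lambda_1,\dots,\lambda_n$. Its left eigenvectors form a basis, so one of them satisfies $y^\top\xi\ne0$. Let $\lambda$ be its eigenvalue. Controllability gives $a:=B^\top y\ne0$, which proves (a). Note that
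$$v^\top(u,x)=a^\top(u-Gx).$$

Let $a_{n+1},\dots,a_{d-1}$ be a basis of $a^\perp\subset\mathbb R^m$. For $n<i<d$, set
$$\chi_i=(\lambda_iI-A-BG)^{-1}Ba_i,\qquad p_i=(G\chi_i+a_i,\chi_i)\in\mathcal N(\lambda_i).$$
In the coordinates $(u-Gx,x)$, the vectors $p_i$ are $(0,\chi_i)$ for $i\le n$ and $(a_i,\chi_i)$ for $i>n$. Hence $p_1,\dots,p_{d-1}$ form a basis of $v^\perp$. Finally, let
$$z_j=\lambda_1^jp_1+\epsilon\sum_{i=2}^{d-1}\lambda_i^jp_i .$$
For $\epsilon\ne0$, (b) holds because the Vandermonde matrix of $\lambda_1,\dots,\lambda_{d-1}$ has full row rank. Each $\lambda_i$ is a root of $(\mu-\lambda_1)g(\mu)$, so $Dw=0$. As $\epsilon\to0$, we have $y^\top Ww\to y^\top\xi\ne0$. This proves (c) for small $\epsilon\ne0$. ∎

### C. Proof of Lemma 2 (Unstabilizable estimates)

We describe the dynamics within a window as $\Theta+\omega E_j$, $0\le j<L$. Here $\Theta\in\mathcal M$, $0\le\omega\le1$, and $E$ belongs to the compact set
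$$\mathcal E=\Big\{(E_0,\dots,E_{L-1}):\ E_{L-1}=0,\ \sum_j\|E_{j+1}-E_j\|=1\Big\}.$$
A window with $0<\omega_t\le1$ has this form, with $\Theta=\Theta_{t-1}$ and $\omega=\omega_t$.

Write $\pi=(\Theta,E,\omega)$. The matrices $D$, $W=[E_jz_j]_j$, and $X^+=\Theta D+\omega W$ are polynomial in $\pi$ and linear in $\zeta$. Let $\hat\Theta(\zeta,\pi)=X^+D^\dagger$.

**Lemma 5.** There is $\bar\omega\in(0,1]$, depending only on $(\mathcal M,L)$, with the following property. For every $\kappa$ there is $c>0$ such that, for all $\pi$ with $0<\omega\le\bar\omega$,
$$\operatorname{vol}\{\|\zeta\|\le1:\ \hat\Theta(\zeta,\pi)\in\mathcal U_\kappa\}\ge c\,\omega^q .$$

*Proof.* By compactness of $\mathcal M\times\mathcal E$, it suffices to prove the bound on a neighborhood of each point $\pi^*=(\Theta^*,E^*,0)$, provided that the neighborhood does not depend on $\kappa$. Lemma 4 gives $y$, $\lambda$, and a trajectory with coordinates $\zeta^*$. Scale the trajectory so that $\|\zeta^*\|<1$.

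*Step 1: A formula for the estimate.* Let $v=[B,A-\lambda I]^\top y$, now a function of $\pi$. Let the columns of a fixed matrix $Z$ form a basis of $v(\pi^*)^\perp$. Near $(\zeta^*,\pi^*)$, the matrix $[Z,v]$ is invertible and $\bar D=Z^\top D$ has rank $d-1$. Choose a smoothly varying $J\in\mathbb R^{L\times q}$ whose columns form an orthonormal basis of $\ker\bar D$. Define
$$\psi=J^\top D^\top v\in\mathbb R^q,\qquad \tilde v=v-Z(\bar D^\dagger)^\top D^\top v .$$
Then $D^\top\tilde v=(I-\bar D^\dagger\bar D)D^\top v=J\psi$. Thus $[Z,\tilde v]^\top D$ consists of the two mutually orthogonal row blocks $\bar D$ and $(J\psi)^\top$. Since $[Z,\tilde v]$ is invertible, $D$ has full row rank whenever $\psi\ne0$, and then
$$D^\dagger=\bar D^\dagger Z^\top+\frac{J\psi\,\tilde v^\top}{\|\psi\|^2}.$$
Consequently, if $\psi=\omega\phi\ne0$,
$$\hat\Theta=\Gamma(\zeta,\pi,\phi):=\Theta+\omega W\bar D^\dagger Z^\top+\frac{WJ\phi\,\tilde v^\top}{\|\phi\|^2}. \tag{7}$$
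The function $\Gamma$ is continuous for $\phi\ne0$, including at $\omega=0$.

*Step 2: Volumes.* At $(\zeta^*,\pi^*)$ we have $D^\top v=0$, so $\partial_\zeta\psi=J^\top\partial_\zeta(D^\top v)$. The map $\zeta\mapsto D^\top v$ is onto, because $u_j$ enters $v^\top z_j$ with coefficient $y^\top B\ne0$ and does not affect earlier entries. Hence $\partial_\zeta\psi$ is onto.

For a suitable subset $\zeta'$ of the coordinates of $\zeta$, the map $(\zeta,\pi)\mapsto(\psi,\zeta',\pi)$ is therefore a local diffeomorphism. It follows that $(\zeta^*,\pi^*)$ has a neighborhood $\mathcal O$ with the following property. For every small $\epsilon>0$ there is $c_\epsilon>0$ such that, for all $(\zeta_0,\pi)\in\mathcal O$,
$$\operatorname{vol}\{\zeta:\ \|\zeta-\zeta_0\|\le\epsilon,\ \|\psi(\zeta,\pi)-\psi(\zeta_0,\pi)\|\le\epsilon\omega\}\ge c_\epsilon\,\omega^q. \tag{8}$$
Indeed, in the coordinates $(\psi,\zeta')$ this set contains a product of balls of radii $c\epsilon\omega$ and $c\epsilon$, and the Jacobian is bounded above and below.

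*Step 3: An exactly unstabilizable estimate.* For $\pi$ near $\pi^*$, modify $\zeta^*$ as follows. For $j=0,\dots,L-1$ in turn, add to $u_j$ the multiple of $B^{*\top}y$ that enforces
$$y^\top x_{j+1}=\lambda y^\top x_j \tag{9}$$
under the dynamics $\Theta+\omega E_j$. This is possible because $B^{*\top}y\ne0$. The result $\zeta_\pi$ is continuous in $\pi$, and $\zeta_{\pi^*}=\zeta^*$.

Equation (9) says that $D^\top v=-\omega W^\top y$. Hence
$$\psi(\zeta_\pi,\pi)=\omega\phi_\pi,\qquad \phi_\pi:=-J^\top W^\top y .$$
At $(\zeta^*,\pi^*)$ we have $\ker\bar D=\ker D$, so Lemma 4(c) gives $\phi_{\pi^*}\ne0$. Fix a compact neighborhood $\Pi$ of $\pi^*$ on which $\phi_\pi\ne0$, $\|\zeta_\pi\|<1$, and $(\zeta_\pi,\pi)\in\mathcal O$. This choice does not involve $\kappa$.

For $\omega>0$, the matrix $D$ at $(\zeta_\pi,\pi)$ has full row rank, and (9) gives
$$y^\top\Gamma(\zeta_\pi,\pi,\phi_\pi)=y^\top X^+D^\dagger=[0,\lambda y^\top]DD^\dagger=[0,\lambda y^\top].$$
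By continuity, the outer equality also holds at $\omega=0$. Each of these models has the uncontrollable eigenvalue $\lambda>1$, and so belongs to every $\mathcal U_\kappa$.

*Step 4: Conclusion.* Fix $\kappa$. Since $\Pi$ is compact and $\mathcal U_\kappa$ is open, there is $\epsilon>0$ such that
$$\pi\in\Pi,\quad\|\zeta-\zeta_\pi\|\le\epsilon,\quad\|\phi-\phi_\pi\|\le\epsilon$$
imply $\|\zeta\|\le1$, $\phi\ne0$, and $\Gamma(\zeta,\pi,\phi)\in\mathcal U_\kappa$. Now apply (7) and (8) with $\zeta_0=\zeta_\pi$. ∎

*Proof of Lemma 2.* Decrease $\delta_1$ so that $L\delta_1\le\bar\omega$. By (5), Assumption 2, and boundedness of the gains, there is $r_1>0$ such that $f(U)\ge c_0^h$ whenever $\|x_s\|,\|U\|\le r_1$.

By Lemma 3, there is $r\in(0,r_1]$ such that, if $\|x_s\|\le r$, every $\zeta$ with $\|\zeta\|\le r$ is produced by some $U$ with $\|U\|\le r_1/2$. The fiber of the affine map $U\mapsto\zeta$ through this point contains a ball of radius $r_1/2$ on which $f\ge c_0^h$. Integrating over the fibers shows that
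$$\text{if }\|x_s\|\le r,\text{ the conditional density of }\zeta\text{ is at least }c\text{ on }\{\|\zeta\|\le r\}. \tag{10}$$
The estimate is unchanged when $\zeta$ is multiplied by a nonzero scalar. Lemma 5 therefore holds on the ball of radius $r$ with a smaller constant. Together with (10), this proves the claim. ∎

### D. Proof of Theorem 2 (Upper bound)

From now on we set $K_t=0$ for $t\ge\tau$. This leaves $\tau$ unchanged and makes the gains causal and bounded by $\kappa$ at all times. Lemmas 1 and 2 thus apply.

**Lemma 6.** Let $r>0$, and let $\gamma_t\in[0,1]$ be deterministic. Suppose that, for every $t\ge h$,
$$\mathbb P(\tau\le t\mid\mathcal F_{t-h})\ge\gamma_t\quad\text{on }\{\tau>t-h,\ \|x_{t-h}\|\le r\}.$$
Then $\mathbb P(\tau>T)\le\exp(-c\sum_{t=h}^T\gamma_t)$, where $c>0$ depends only on $(r,\kappa,\beta,b,h,f_e)$.

*Proof.* Let $\bar Y$ be a large constant, chosen below in terms of $\beta$ and $f_e$ only. Choose an integer $k\ge1$ and $\epsilon>0$ such that
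$$\kappa b\Big(\beta^k\bar Y+\frac{\epsilon}{1-\beta}\Big)\le r .$$
Put $s(t)=\max\{t-h-k,0\}$. Suppose that $Y_{s(t)}\le\bar Y$ and that $\|e_j\|\le\epsilon$ for $s(t)\le j<t-h$. By (3) and $Y_0=0$, either $\tau\le t-h$ or $\|x_{t-h}\|\le r$. Therefore
$$\mathbb P(\tau\le t\mid\mathcal F_{s(t)})\ge g_t\,\mathbf 1\{Y_{s(t)}\le\bar Y\},\qquad g_t:=\mathbb P(\|e_0\|\le\epsilon)^k\gamma_t. \tag{11}$$

Choose a residue class $\mathcal T\subset\{h,\dots,T\}$ modulo $h+k$ such that
$$\Lambda:=\sum_{t\in\mathcal T}g_t\ge\frac1{h+k}\sum_{t=h}^Tg_t .$$
Let $S=\sum_{t\in\mathcal T}g_t\mathbf 1\{Y_{s(t)}\le\bar Y\}$. For consecutive $t'<t$ in $\mathcal T$, we have $s(t)=t'$. Successive conditioning, using (11) and $(1-g)e^g\le1$, gives
$$\mathbb E\big[\mathbf 1\{\tau>T\}\,e^S\big]\le1. \tag{12}$$

Since $\mathbf 1\{Y\le\bar Y\}\ge1-Y/\bar Y$, we have $S\ge\Lambda-\bar Y^{-1}\sum_j\theta_j\|e_j\|$, where
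$$\theta_j=\sum_{t\in\mathcal T:\,s(t)>j}g_t\beta^{s(t)-1-j}\le\frac1{1-\beta},\qquad \sum_j\theta_j\le\frac{\Lambda}{1-\beta}.$$
By Assumption 2 and convexity, $\log\mathbb E\exp(\theta\|e_0\|)\le M\theta$ for $0\le\theta\le c_0/2$. For $\bar Y$ large enough, independence of the $e_j$ then gives
$$\mathbb E e^{-S}\le\exp\Big(-\Lambda+\frac{M\Lambda}{\bar Y(1-\beta)}\Big)\le e^{-\Lambda/2}.$$
Combining this with (12) by the Cauchy–Schwarz inequality yields $\mathbb P(\tau>T)\le e^{-\Lambda/4}$. ∎

*Proof of Theorem 2.* For a model-based rule, $\hat\Theta_t\in\mathcal U_\kappa$ implies $\tau\le t$. By Lemma 2, we may apply Lemma 6 with $\gamma_t=c\,\omega_t^q$. The theorem follows from (4). ∎

### E. Proof of Theorem 1 and Corollary 1

The next lemma adapts the descent and sequential stability arguments of [2], [7], [15].

**Lemma 7.** There are $\epsilon_0,\eta_0>0$, $\kappa_0>1$, and $\beta_0\in(1/2,1)$, and for each $\eta\in(0,\eta_0]$ there is $\delta_0>0$, with the following property. If $\sup_j\|\Delta_j\|\le\delta_0$ and $\|\hat\Theta_j-\Theta_{j-1}\|\le\epsilon_0$ for $h\le j\le t$, then Algorithm 1 has $\tau_{\kappa_0,\beta_0}>t$.

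*Proof.* Fix $\bar C\ge\max\{C_{\Theta_0}(K_0),\,1+\sup_{\mathcal M}C^*_\Theta\}$, and let
$$\mathcal K=\{(\Theta,K):\ \Theta\in\mathcal M,\ C_\Theta(K)\le\bar C\}.$$
This set is compact: the cost bounds both $K$ and $\Sigma$, and the Lyapunov equation passes to limits and certifies stability there. Let $\ell$ bound the first and second derivatives of the cost in $(\Theta,K)$ on a compact neighborhood of $\mathcal K$. We take $\epsilon_0,\eta_0,\delta_0$ so small that all points and segments used below lie in this neighborhood. Let $\mu$ bound the constant in (1) over $\mathcal M$.

Suppose that $(\Theta,K)=(\Theta_{j-1},K_{j-1})\in\mathcal K$. Then the update at time $j$ is feasible. The gradients $g=\nabla C_\Theta(K)$ and $\hat g=\nabla C_{\hat\Theta_j}(K)$ satisfy $\|\hat g\|_F\le\ell$ and $\|\hat g-g\|_F\le\ell\epsilon_0$. For $\eta\le\min\{1/\ell,2\mu\}$, Taylor's theorem and (1) give
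$$\begin{aligned}
C_{\Theta_j}(K_j)&\le C_\Theta(K)-\frac\eta2\|g\|_F^2+\frac\eta2\|\hat g-g\|_F^2+\ell\delta_0\\
&\le\Big(1-\frac{\eta}{2\mu}\Big)C_\Theta(K)+\frac{\eta}{2\mu}C_\Theta^*+\frac\eta2\ell^2\epsilon_0^2+\ell\delta_0\\
&\le\bar C-\frac{\eta}{2\mu}+\frac\eta2\ell^2\epsilon_0^2+\ell\delta_0 .
\end{aligned}$$
This is at most $\bar C$ if $\ell^2\epsilon_0^2\le1/(2\mu)$ and $\ell\delta_0\le\eta/(4\mu)$. By induction, $(\Theta_j,K_j)\in\mathcal K$ for all $j\le t$.

Let $H_j=\Sigma^{1/2}\succeq I$ be evaluated at $(\Theta_j,K_j)$, and let $\kappa_0>1$ bound $\|K\|$ and $\|\Sigma^{1/2}\|$ on $\mathcal K$. The Lyapunov equation gives
$$\|H_j^{-1}F_jH_j\|\le(1-\kappa_0^{-2})^{1/2}=:1-\alpha .$$
Since $\Sigma^{1/2}$ is uniformly continuous on $\mathcal K$, small $\eta_0$ and $\delta_0$ ensure $\|H_j^{-1}H_{j-1}\|\le1+\alpha/2$. Multiplying these bounds gives $(\kappa_0,\beta_0)$-stability with $\beta_0=1-\alpha/2$. ∎

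*Proof of Theorem 1.* Take $\delta_0\le\delta_1$. The upper bound is then Theorem 2. Since $\tau_{\kappa,\beta}$ is nondecreasing in both parameters, it suffices to prove the lower bound for $(\kappa,\beta)=(\kappa_0,\beta_0)$.

Let $\tau'$ be the first $t\ge h$ with $\epsilon_0\,\underline\sigma(D_t)\le\omega_t\|D_t\|$. Lemmas 1 and 7 give $\tau\ge\tau'$. Put $P_t=\mathbb P(\tau'>t)$, so that $P_t=1$ for $t<h$. For $t\ge h$ and $s=t-h$, Lemma 1 and (3) give
$$P_{t-1}-P_t\le M\omega_t^q\,\mathbb E\big[\mathbf 1\{\tau'>s\}(1+Y_s^{mh})\big].$$
By Jensen's inequality, $Y_s^{mh}\le M\sum_{j<s}\beta^{s-j}\|e_j\|^{mh}$. For $j<s$, the event $\{\tau'>s\}$ is contained in $\{\tau'>j\}$, which is independent of $e_j$. Hence
$$P_{t-1}-P_t\le M\omega_t^q\sum_{j\le s}\beta^{s-j}P_j. \tag{13}$$

We now show by induction that $P_t\ge\sqrt\beta\,P_{t-1}$, in the manner of the proof of the Lovász local lemma [16]. If this holds before time $t$, then $P_j\le\beta^{-(t-1-j)/2}P_{t-1}$ for $j<t$. Summing the resulting geometric series in (13) gives
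$$P_t\ge(1-M'\omega_t^q)P_{t-1},$$
where $M'$ depends neither on $t$ nor on $\delta_0$. Decrease $\delta_0$ so that $M'(L\delta_0)^q\le1-\sqrt\beta$. This closes the induction.

Finally, $1-\sqrt\beta<1/2$, and $1-x\ge e^{-2x}$ on $[0,1/2]$. By (4),
$$\mathbb P(\tau>T)\ge P_T\ge\exp\Big(-2M'\sum_{t=h}^T\omega_t^q\Big)\ge\exp(-2M'L^qV_T).\qquad∎$$

*Proof of Corollary 1.* If $V_\infty<\infty$, let $T\to\infty$ in the lower bound. If $V_\infty=\infty$, Theorem 2 gives $\tau_{k,1-1/k}<\infty$ almost surely for every integer $k\ge2$. By monotonicity, almost surely all lifetimes are finite. For the second claim, use $\mathbb EN=\sum_{i\ge1}\mathbb P(\tau>T_i+1)$ and $V_{T_i+1}=i\delta^q$. ∎

### F. Proof of Theorem 3 (Skipping infeasible updates)

Define
$$\mathcal G(K)=\{\Theta':\ K\text{ stabilizes }\Theta'\text{ and }\eta\|\nabla C_{\Theta'}(K)\|>2\kappa\}.$$
The condition $\Theta'\in\mathcal G(K)$ is open in $(\Theta',K)$. We first show that, for all sufficiently small $\omega>0$,
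$$\operatorname{vol}\{\|\zeta\|\le1:\ \hat\Theta(\zeta,\pi)\in\mathcal G(K)\}\ge c\,\omega^q, \tag{14}$$
uniformly over the compact set of triples $(\Theta,E,K)$ with $\Theta\in\mathcal M$, $E\in\mathcal E$, $\|K\|\le\kappa$, and $\rho(A+BK)\le\beta$.

Fix such a triple $(\Theta^*,E^*,K^*)$, and use the notation from the proof of Lemma 5. At $(\zeta^*,\pi^*)$ we have $\tilde v=v$. So for a fixed vector $\xi'$ and all $\theta\in(0,1]$,
$$\Gamma_\theta:=\Gamma(\zeta^*,\pi^*,\phi_{\pi^*}/\theta)=\Theta^*+\theta\,\xi'v^\top .$$
The gain $K^*$ stabilizes $\Theta^*$, while $\Gamma_1$ has the uncontrollable eigenvalue $\lambda>1$. Let $\theta^*\in(0,1)$ be the first value at which the closed loop of $\Gamma_\theta$ under $K^*$ has spectral radius $1$.

Let $G$ be the gain from Lemma 4. Since $v^\top(Gx,x)=0$ for all $x$, the closed loop of $\Gamma_{\theta^*}$ under $G$ is $A^*+B^*G$, whose eigenvalues all exceed $1$. An uncontrollable eigenvalue of $\Gamma_{\theta^*}$ would belong to both closed loops, which is impossible. Thus $\Gamma_{\theta^*}$ is controllable, and $C^*_{\Gamma_\theta}$ stays bounded as $\theta\uparrow\theta^*$.

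On the other hand, a closed loop with spectral radius $\rho<1$ has cost at least $\underline\sigma(Q)/(1-\rho^2)$. Hence $C_{\Gamma_\theta}(K^*)\to\infty$, and (1) forces the norm of the gradient to diverge. Fix $\theta\in(0,\theta^*)$ with $\Gamma_\theta\in\mathcal G(K^*)$.

For $\pi$ near $\pi^*$, the diffeomorphism of Step 2 gives a point $\zeta_0$ with $\psi(\zeta_0,\pi)=\omega\phi_{\pi^*}/\theta$, and $\zeta_0\to\zeta^*$ as $\pi\to\pi^*$. Continuity of $\Gamma$, together with (7) and (8), proves (14) for $(\pi,K)$ near $(\pi^*,K^*)$. A finite cover makes the bound uniform. Choose $\delta_2\le\delta_1$ so that (14) holds for $0<\omega\le\delta_2$.

Now let $t-1$ be a switch, and put $s=t-h$. By the spacing of the switches, $\omega_t=\|\Delta_{t-1}\|$, and all updates at times $s+1,\dots,t-1$ use data from the single mode $\Theta_{t-2}$. By Lemma 1, their estimates are almost surely exact. On $\{\tau>t-1\}$, the gain $K_{t-1}$ therefore agrees almost surely with an $\mathcal F_s$-measurable gain $K$, obtained from $K_s$ by running these updates with the exact model.

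If $\|K\|>\kappa$ or $\rho(A_{t-1}+B_{t-1}K)>\beta$, then $\tau\le t-1$ almost surely. Otherwise, (10), (14), and scale invariance give
$$\mathbb P\big(\hat\Theta_t\in\mathcal G(K)\mid\mathcal F_s\big)\ge c\|\Delta_{t-1}\|^q\quad\text{on }\{\|x_s\|\le r\}.$$
If $\hat\Theta_t\in\mathcal G(K)$ and $\tau>t-1$, the update is feasible and produces $\|K_t\|>\kappa$, so $\tau=t$. Lemma 6 with $\gamma_t=c\|\Delta_{t-1}\|^q$ completes the proof. ∎
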